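# Combining Combination Properties: Counting Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo and Zohar, building on two papers with Barrett, determined which Boolean combinations of eight theory combination properties can occur, apart from three kinds of combinations called unicorns. We give a short, self-contained proof of this classification, with two misprints in its table corrected. The setting is theirs: countable signatures with finitely many sorts, and properties taken with respect to all sorts. We isolate a class of theories in which the properties can be read off from sets of cardinalities. This class contains every theory over an empty signature, as well as all the examples we need. The 120 examples of the original proof are replaced by two parametrized families and eight elementary theories, over the same signatures.

## 1 Introduction

*Quisani finds Author at a blackboard. (Quisani is Gurevich's character, and the idea of inviting him to this subject is from [12].)*

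**Quisani:** That is a large table. What does it record?

**Author:** Which hypotheses of theory combination methods can hold together. Stable infiniteness and convexity come from the Nelson–Oppen method [7]. Smoothness and two kinds of finite witnessability come from the polite method [10, 4]. The finite model property, stable finiteness and computable minimal models come from the shiny method [11].

**Q:** Was that not settled?

**A:** It was. Toledo, Zohar and Barrett treated five properties [14], and then seven [15]. Toledo and Zohar added the eighth and stated the theorem I want to discuss [12, Theorem 3]. They set aside the unicorns, which were later dealt with in [9, 8]. But the proof of the theorem itself is spread over three papers. It introduces dozens of theories, checks them property by property, and moves them between signatures with preservation theorems.

**Q:** How do you avoid that?

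**A:** I use theories whose axioms only count elements, and cycles of a unary function. A finite piece of a model can then be enlarged without creating cycles. This turns the properties into statements about sets of tuples of numbers, and the translation is proved only once. Over non-empty signatures, one family with five optional axioms and a three-valued parameter gives every example. Over empty signatures, a second family leaves just eight small cases.

**Q:** Which ideas are borrowed?

**A:** Several. The closest construction is that of Przybocki, Toledo and Zohar [8, Section 4.2], who use axioms about cycles to remove stable infiniteness and convexity independently. My axiom (b) appears there, and so does the use of Dickson's lemma to prove decidability. The passage between strong witnesses and minimal models adapts Casal and Rasga [2]. The arguments for convexity are those of McKinsey [6] and of Barrett, Dill and Stump [1]. Sets of model sizes are a standard tool here; see, for example, [13]. Most of my individual axioms also have relatives in [14, 15, 12]. What I add is the common criterion, and a choice of axioms that do not interfere with one another.

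**Q:** Then fix notation in Section 2, prove your criterion in Section 3, and state the theorem in Section 4. Give me the impossible cases in Section 5 and the possible ones in Section 6. What must I take on trust?

**A:** Compactness, the Löwenheim–Skolem theorems and Dickson's lemma. No result about theory combination is assumed.

## 2 Preliminaries

### 2.1 Many-Sorted Logic

Signatures are countable and effectively presented, with finitely many sorts $\sigma_1,\dots,\sigma_k$. (The minimal model function of [12] is defined only for finite sets of sorts.) Domains are non-empty. The *empty* signature $\Sigma_k$ has no symbols besides equality, and $\Sigma_s^k$ adds one function symbol $s:\sigma_1\to\sigma_1$. A theory $T$ is given by any set of sentences. A $T$-interpretation is a model of $T$ together with values for the variables. The letter $\phi$ always denotes a quantifier-free formula.

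Let $M=\{1,2,\dots\}\cup\{\omega\}$, order $M^k$ coordinatewise, and put $\boldsymbol\omega=(\omega,\dots,\omega)$. A point is *finite* if none of its coordinates is $\omega$. A set $X\subseteq M^k$ has a *gap* if $n\le b\le n'$ for some $n,n'\in X$ and some finite $b\notin X$.

The *size* $|A|\in M^k$ of a structure lists the cardinalities of its domains, with every infinite cardinal recorded as $\omega$. The *spectrum* $\mathrm{Spec}(\phi)$ is the set of sizes of $T$-interpretations that satisfy $\phi$.

We use compactness and the Löwenheim–Skolem theorems [5]. The latter say that a satisfiable set of formulas has a countable model, and that in the one-sorted case a set with an infinite model has models of all infinite cardinalities. In particular, every interpretation satisfies the same formulas as some countable interpretation of the same size.

We also use Dickson's lemma [3] in the following form. A subset $X$ of a finite product of well-orders has a finite set $\mathrm{Min}\,X$ of minimal points, and every point of $X$ lies above one of them. Indeed, the product is well-founded, and any infinite sequence can be thinned, one coordinate at a time, to a non-decreasing one.

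### 2.2 Theory Combination Properties

These are the properties of [12], taken with respect to all sorts and phrased with spectra where possible.

- **SI** (stable infiniteness): every non-empty spectrum contains $\boldsymbol\omega$.
- **SM** (smoothness): if a $T$-interpretation $A$ satisfies $\phi$, and $\kappa_i\ge|\sigma_i^A|$ are cardinals, then $\phi$ holds in a $T$-interpretation whose domains have cardinalities $\kappa_1,\dots,\kappa_k$.
- **FM** (finite model property): every non-empty spectrum has a finite point.
- **SF** (stable finiteness): every point of a spectrum lies above a finite point of that spectrum. Equivalently, all minimal points of spectra are finite.
- **CF** (computable minimal model function): some total computable function maps each $\phi$ to a finite set of tuples, which is $\mathrm{Min}\,\mathrm{Spec}(\phi)$ whenever $\phi$ is $T$-satisfiable.
- **CV** (convexity): if a conjunction of literals implies in $T$ a non-empty disjunction of equalities between variables, then it implies one of them.
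- **FW** (finite witnessability): there is a computable map $wit$ on quantifier-free formulas such that
  - (i) $\phi$ is $T$-equivalent to $\exists\vec x\,wit(\phi)$, where $\vec x$ lists the variables of $wit(\phi)$ that are not in $\phi$;
  - (ii) if $wit(\phi)$ is $T$-satisfiable, it holds in a $T$-interpretation in which every element is the value of one of its variables.
- **SW** (strong finite witnessability): the same, with (ii) required of $wit(\phi)\wedge\delta$ for every arrangement $\delta$.

An *arrangement* of a finite set of variables is the conjunction of all the equalities and disequalities that describe a sort-respecting equivalence relation on that set. Note that (i) gives $\mathrm{Spec}(\phi)=\mathrm{Spec}(wit(\phi))$.

## 3 On Witnesses and Counting Theories

### 3.1 Witnesses

The first two lemmas hold for every theory. The witness in the first is the one used for [12, Theorem 4].

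**Lemma 1.** *A theory has FW if and only if there is a computable function $\beta$, with positive integer values, such that every non-empty $\mathrm{Spec}(\phi)$ has a point with all coordinates at most $\beta(\phi)$.*

*Proof.* Given a witness, let $\beta(\phi)$ be one more than the number of variables in $wit(\phi)$. Given $\beta$, take $\beta(\phi)$ fresh variables $x$ of each sort, and conjoin the equalities $x=x$ to $\phi$. In a model within the bound, these variables can be assigned so as to cover every domain. ∎

**Lemma 2.** *Let $wit$ be a strong witness. For an arrangement $\delta$ of the variables of $wit(\phi)$, let $a_\delta$ list its number of classes in each sort. If $n\in\mathrm{Spec}(wit(\phi)\wedge\delta)$, then $a_\delta\le n$, and $\mathrm{Spec}(\phi)$ contains every finite $b$ with $a_\delta\le b\le n$. Consequently,*
$$\mathrm{Min}\,\mathrm{Spec}(\phi)=\mathrm{Min}\{a_\delta : wit(\phi)\wedge\delta\text{ is }T\text{-satisfiable}\}.\tag{1}$$

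*Proof.* Take a $T$-interpretation of size $n$ that satisfies $wit(\phi)\wedge\delta$. Clearly $a_\delta\le n$. Name further elements by fresh variables until exactly $b_i$ elements of each sort $\sigma_i$ are named. Applying SW to the resulting arrangement gives a $T$-interpretation of size $b$ that satisfies $wit(\phi)$, and hence $\phi$.

So each $a_\delta$ in (1) belongs to $\mathrm{Spec}(\phi)$. Every point of $\mathrm{Spec}(\phi)$ belongs to some $\mathrm{Spec}(wit(\phi)\wedge\delta)$, and therefore lies above one of these $a_\delta$. ∎

### 3.2 Counting Theories

Call a structure *basic* if it is a $\Sigma_k$-structure, or a $\Sigma_s^k$-structure satisfying $\forall x\; s^7(x)=s(x)$. In a basic structure each element generates at most seven elements, and the cycles of $s$ have lengths 1, 2, 3 or 6. Let $c_\ell(A)$ be the number of cycles of length $\ell$ in $A$. Over $\Sigma_k$ this number is $0$.

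**Definition 3.** A theory over $\Sigma_k$ or $\Sigma_s^k$ is a *counting theory* if its models are basic and the following holds: whenever $A$ is a model, so is every basic $B$ with $|B|=|A|$ and $c_\ell(B)\le c_\ell(A)$ for all $\ell$.

Every $\Sigma_k$-theory is a counting theory. This follows from Löwenheim–Skolem, since countable $\Sigma_k$-structures of equal size are isomorphic.

From now on, $D$ denotes a finite basic structure. Its *diagram* $\Delta_D$ has a variable $z_e$ for each element $e$. It states that the variables of each sort are distinct and, if $s$ is present, that $s(z_e)=z_{s(e)}$. The *cell* of $D$ is
$$S(D)=\mathrm{Spec}(\Delta_D)=\{|A| : A\text{ is a model in which }D\text{ embeds}\}.$$

A *padding* of $D$ is obtained by adding any number of elements to each sort. If $s$ is present, it sends the new elements of sort $\sigma_1$ into $s(D)$. A padding is basic, has $D$ as a substructure, and has no new cycles.

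**Lemma 4.** *Let $T$ be a counting theory.*

1. *A padding of $D$ is a model if and only if its size is in $S(D)$.*
2. *From $\phi$ one can compute finitely many structures whose cells have union $\mathrm{Spec}(\phi)$.*
3. *Emptiness of cells is decidable, and hence so is $T$-satisfiability of quantifier-free formulas.*

*Proof.* (1) A model containing $D$ has at least as many cycles of each length as a padding of $D$. So every padding of the same size as that model is a model. The converse is immediate.

(2) Suppose $\phi$ has $v$ variables. Let $L(\phi)$ list, up to isomorphism, the pairs $(D,\alpha)$ in which $D$ has at most $7(v+k)$ elements and $\alpha$ is an assignment to these variables that satisfies $\phi$ in $D$. With the $z_e$ fresh, put
$$\Delta_{D,\alpha}=\Delta_D\wedge\bigwedge_{x\in vars(\phi)}x=z_{\alpha(x)}.$$
In basic structures,
$$\phi\ \leftrightarrow\ \exists\vec z\bigvee_{(D,\alpha)\in L(\phi)}\Delta_{D,\alpha}.\tag{2}$$
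From right to left, embeddings preserve $\phi$. From left to right, take the substructure generated by the values of the variables and one element of each sort. The claim follows from (2).

(3) Attach to $D$ the vector in $\mathbb N^{k+4}$ that lists its size and its cycle counts. If the vector of $D$ is at most that of $D'$, then $S(D')\subseteq S(D)$, since we can pad $D$ to the size of any model containing $D'$. By Dickson's lemma, finitely many vectors are minimal among those of structures with empty cells. A cell $S(D)$ is empty exactly when the vector of $D$ lies above a member of this fixed finite list. ∎

**Proposition 5.** *A counting theory has:*

1. *SI iff every non-empty cell contains $\boldsymbol\omega$;*
2. *FM iff every non-empty cell has a finite point;*
3. *SF iff all minimal points of cells are finite;*
4. *FW iff every non-empty $S(D)$ has a point below a finite bound computable from $D$;*
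5. *CF iff $D\mapsto\mathrm{Min}\,S(D)$ is computable;*
6. *SM iff every cell is upward closed;*
7. *SW iff it has SF and CF, and no cell has a gap;*
8. *CV, provided that the structures with non-empty cells are closed under binary direct products.*

*Proof.* (1)–(5). Every cell is a spectrum, and every spectrum is effectively a finite union of cells. Each of the five conditions passes to such unions. For (4) we use Lemma 1. For (5) we first test a cell for emptiness, by Lemma 4(3).

(6) Smoothness, applied to countable interpretations, makes spectra upward closed. Conversely, let a $T$-interpretation $A$ satisfy $\phi$. By (2), there is $(D,\alpha)\in L(\phi)$ with $|A|\in S(D)$. Pad $D$ to the required cardinalities. The result satisfies $\phi$, and it is a model by upward closure and Lemma 4(1).

(7) Assume SW. Equation (1) gives SF, and together with Lemma 4(3) it gives CF. Now let $n\le b\le n'$, with $n,n'\in S(D)$ and $b$ finite. Choose paddings $A\subseteq A'$ of $D$, of sizes $n$ and $n'$. Both are models. Some assignment in $A$ satisfies $wit(\Delta_D)$; let $\delta$ be the arrangement it induces on the variables of that formula. Then $a_\delta\le n\le b$, and the same assignment satisfies $wit(\Delta_D)\wedge\delta$ in $A'$. Lemma 2 gives $b\in S(D)$.

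For the converse, given a finite point $f$, let $\theta_f$ state that $f_i$ fresh variables of sort $\sigma_i$ are distinct, for each $i$. By SF and CF we can compute
$$wit(\phi)=\bigvee_{(D,\alpha)\in L(\phi)}\ \bigvee_{f\in\mathrm{Min}\,S(D)}(\Delta_{D,\alpha}\wedge\theta_f),$$
where an empty disjunction is false. Condition (i) follows from (2), because the size of a model containing $D$ lies above a point of $\mathrm{Min}\,S(D)$.

Suppose a $T$-interpretation $A$ satisfies an arrangement $\delta$ and the disjunct indexed by $D,\alpha,f$. Let $B$ consist of the values of the variables of $wit(\phi)\wedge\delta$. Then $B$ contains a copy of $D$, and its size is a finite point between $f$ and $|A|$. Since $S(D)$ has no gap, this size lies in $S(D)$. Make $B$ into a padding of the copy of $D$, keeping the values of these variables. The result is a model that satisfies $\delta$ and the same disjunct, and all its elements are named.

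(8) Suppose a conjunction of literals $\phi$ implies none of $x_1=y_1,\dots,x_r=y_r$. By passing to finite substructures of models, choose for each $j$ a structure $D_j$ with a non-empty cell and an assignment in it satisfying $\phi\wedge x_j\ne y_j$. An equation holds in a product exactly when it holds in every factor. So $D_1\times\dots\times D_r$ satisfies $\phi\wedge\bigwedge_j x_j\ne y_j$, and by hypothesis it embeds in a model. ∎

Over $\Sigma_k$ the picture is especially simple. If $X$ is the set of sizes of models, then the cells are the sets $\{n\in X:n\ge d\}$ with $d$ finite. In particular $X$ is a cell, and SI holds exactly when $X$ is empty or contains $\boldsymbol\omega$.

**Lemma 6.** *A $\Sigma_k$-theory with $X\neq\emptyset$ has CV if and only if $X$ has a greatest point and that point lies in $\{1,\omega\}^k$.*

*Proof.* Let $e$ be such a point. Then $S(D)\ne\emptyset$ exactly when $|D|\le e$. Products preserve this condition, so Proposition 5(8) applies.

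Conversely, assume CV, and consider the sorts that have at least two elements in some model. No equality between distinct variables of such a sort is valid. By convexity, no finite disjunction of these equalities is valid. By compactness, all these sorts are infinite in a single model, and its size is the required point. ∎

## 4 The Main Theorem

A *combination* assigns a truth value to each of the eight properties. Following [12], we set aside the *unicorn* combinations, namely those that include one of
$$\mathrm{SI}+\mathrm{SW}+\neg\mathrm{SM},\qquad \mathrm{SW}+\neg\mathrm{CF},\qquad \mathrm{SM}+\mathrm{FW}+\mathrm{SF}+\mathrm{CF}+\neg\mathrm{SW}.$$
These are unicorns 1.0, 2.0 and 3.0, respectively.

| Signatures | Impossible combinations |
|---|---|
| All | **G1** SM+¬SI; **G2** SW+¬FW; **G3** SF+¬FM; **G4** FW+¬FM; **G5** SW+¬SF; **G6** FM+CF+¬FW |
| One-sorted | **O1** FM+¬SF; **O2** SI+SW+¬SM |
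| Empty | **E1** SI+¬CV; **E2** SM+¬CF; **E3** SM+FM+¬FW; **E4** SM+SF+¬SW |
| $\Sigma_2$ | **E5** ¬SI+CV+FM+¬SF; **E6** ¬SI+CV+¬FM+¬CF |
| $\Sigma_1$ | **E7** ¬FM+¬CF; **E8** ¬SI+¬CF; **E9** ¬SI+¬FW; **E10** ¬SI+CV+¬SW; **E11** SM+FW+¬SW |

*Table 1: The impossible combinations.*

**Theorem 7** ([12, Theorem 3]). *Unicorns aside, Table 1 describes exactly the impossible combinations. More precisely:*

1. *No theory exhibits an entry of Table 1 that applies to its signature.*
2. *Let $\Sigma$ be $\Sigma_k$ or $\Sigma_s^k$, for any $k\ge1$. Every non-unicorn combination that includes no entry applying to $\Sigma$ is realized by a $\Sigma$-theory.*

Table 1 is Table 2 of the arXiv version of [12], with two misprints corrected. That table prints G2 as FW+¬SW, and it lists E11 for all one-sorted signatures. Both readings conflict with the summarizing table in the appendix of [12], whose row 6 contains a one-sorted theory with SM+FW+¬SW. Our table agrees with that appendix.

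## 5 Proof of Theorem 7: The Impossible Cases

### 5.1 General Signatures

G1, G2 and G3 follow from the definitions. G4 follows from Lemma 1, and G5 from equation (1).

For G6, FM implies that every non-empty spectrum has a finite minimal point. So Lemma 1 applies, with $\beta(\phi)$ the maximum of $1$ and the finite numbers in the output of the minimal model function.

O1 holds because one-sorted spectra are linearly ordered.

For O2, assume SI and SW, and let $n\in\mathrm{Spec}(\phi)$. By SI and Löwenheim–Skolem, $\phi$ has models of all infinite cardinalities. Choose $\delta$ as in Lemma 2 with $n\in\mathrm{Spec}(wit(\phi)\wedge\delta)$, so that $a_\delta\le n$. By SI this spectrum also contains $\omega$. Lemma 2 then puts every finite $b\ge n$ in $\mathrm{Spec}(\phi)$, which proves SM.

### 5.2 Empty Signatures

Let $X$ be the set of sizes of models. If $X$ is empty then all eight properties hold, so assume that it is not. We use Proposition 5 throughout.

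*E1.* SI gives $\boldsymbol\omega\in X$, and Lemma 6 gives CV.

*E2–E4 and E11.* Under SM, the set $X$ is the upward closure of the finite set $F=\mathrm{Min}\,X$. Hence
$$\mathrm{Min}\,S(D)=\mathrm{Min}\{\max(f,|D|):f\in F\},$$
with coordinatewise maxima. This is computable, which proves E2. Then G6 gives E3. Upward closed sets have no gaps, which gives E4. Finally, E11 follows from G4, O1 and E4.

*E5–E7.* In each of these cases, all sorts but at most one are singletons in every model. For E5 and E6 this follows from Lemma 6, since the greatest point of $X$ is not $\boldsymbol\omega$. We may therefore regard $X$ as a subset of $M$. Cells are then linearly ordered, so FM implies SF. If $X$ is finite, CF holds. If $X$ is infinite, it has arbitrarily large finite members, so FM holds.

*E8–E10.* Here $\omega\notin X$, so by compactness $X$ is a finite set of integers. This gives CF and SF, and hence FW by G3 and G6. If CV also holds, then $X=\{1\}$ by Lemma 6. There are then no gaps, so SW holds.

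This proves part 1 of Theorem 7. ∎

## 6 Proof of Theorem 7: The Possible Cases

We write axioms as conditions on the size $n=(n_1,\dots,n_k)$ and the cycle counts $c_\ell$ of a model. Each condition abbreviates a set of first-order sentences. For example, $\psi\to n_1=\omega$ stands for $\{\psi\to n_1\ge j:j\ge1\}$. Likewise, $n_1\in R\cup\{\omega\}$ stands for the sentences $n_1\ne j$, for the positive integers $j\notin R$.

### 6.1 Three Sets of Numbers

The properties CF and FW are controlled by one parameter. The *grade* of a combination is $0$ if it includes CF, is $2$ if it includes FM+¬FW, and is $1$ otherwise. For a combination that avoids G4 and G6, the grade $g$ is well defined, and
$$\mathrm{CF}\iff g=0,\qquad\qquad \mathrm{FW}\iff \mathrm{FM}\text{ and }g\ne2.\tag{3}$$

We choose three infinite subsets $R_0,R_1,R_2$ of $\{4,6,8,\dots\}$, each containing $4$. For $m\geq 1$, let $\nu_g(m)$ be the least member of $R_g$ that is at least $m$.

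- $R_0$ is the whole set. Then $\nu_0$ is computable, and $\nu_0(m)\le m+3$.
- $R_1$ is any non-computable subset that contains all positive multiples of $4$. Then $\nu_1$ is not computable, but $\nu_1(m)\le m+3$.
- $R_2=\{r_1,r_2,\dots\}$ is defined from a list $h_1,h_2,\dots$ of all total computable functions. Put $r_1=4$, and let $r_{j+1}$ be even and larger than both $r_j$ and $h_j(r_j+1)$. Then $\nu_2(r_j+1)>h_j(r_j+1)$, so $\nu_2$ has no computable upper bound.

The sets $R_1$ and $R_2$ take over the roles of the function $g$ of [12] and of the Busy Beaver function in [15].

To *cut* a point at $N$ is to replace each of its finite coordinates larger than $N$ by $N$. For $N\ge4$, cutting does not change the truth value of $n_i=j$ for any $j\in\{1,2,3,\omega\}$. Let $t_D$ be the total number of elements of $D$. For $N\ge t_D$, cutting preserves $n\ge|D|$.

**Lemma 8.** *Let $T$ be a counting theory, let $g\in\{0,1,2\}$, and let $\lambda$ be a positive integer. Suppose that:*

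- *(A) the relation $n\in S(D)$ is decidable with an oracle for $R_g$, and each $S(D)$ is closed under cutting at $\lambda\nu_g(t_D)$;*
- *(B) from $m$ one can compute a structure $D$ such that the least first coordinate of a point of $S(D)$ is $\lambda\nu_g(m)$.*

*Then the equivalences (3) hold for $T$. If $g=0$, then (A) alone implies CF.*

*Proof.* Put $N=\lambda\nu_g(t_D)$. By (A), the minimal points of $S(D)$ lie in $\{1,\dots,N,\omega\}^k$. If $g=0$, a finite search finds them, which gives CF. If FM holds and $g\ne2$, cutting a finite point of $S(D)$ gives a point with coordinates at most $\lambda(t_D+3)$, which gives FW.

Conversely, by (B), CF makes $\nu_g$ computable, and so forces $g=0$. Similarly, FW gives a computable upper bound for $\nu_g$, and so forces $g\ne2$. It also implies FM, by G4. ∎

### 6.2 Non-empty Signatures

Fix $g$. Consider the $\Sigma_s^k$-theories with the axioms
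$$\forall x\; s^7(x)=s(x),\qquad\qquad c_3\ge m\ \to\ n_1\ge3\nu_g(m)\quad(m\ge1),$$
together with any selection of the following, where (d) requires $k\ge2$:

- **(a)** $c_2\le1$;
- **(b)** $c_1\ge1\to n_1=1$;
- **(c)** $n_1\ne3$;
- **(d)** $n_2=1\to n_1=\omega$;
- **(e)** $c_6\ge1\to n_1=\omega$.

**Proposition 9.** *Such a theory satisfies (3), and its other properties are as follows.*

| Property | Holds exactly when |
|---|---|
| CV | (a) is omitted |
| SI | (b) is omitted |
| SM | (b) and (c) are omitted |
| FM | (e) is omitted |
| SF | (d) and (e) are omitted |
| SW | $g=0$, and (c), (d) and (e) are omitted |

*Proof.* Lowering cycle counts while keeping the size preserves the axioms, so this is a counting theory. By Lemma 4(1), $S(D)$ consists of the points $n\ge|D|$ that satisfy the axioms with the cycle counts of $D$. Put $N=3\nu_g(t_D)$. There are three cases.

- If $D$ violates a selected axiom among (a) and (b), its cell is empty.
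- Otherwise, if (b) is selected and $D$ has a fixed point, then the first sort of $D$ is a singleton. Its cell contains $(1,N,\dots,N)$ but not $\boldsymbol\omega$.
- In all other cases the cell contains $\boldsymbol\omega$. It also contains $(N,\dots,N)$, unless (e) is selected and $D$ has a 6-cycle. In that event it has no finite point.

Let $C_\ell$ be the structure whose first sort is a single $\ell$-cycle, and whose other sorts have two elements each.

*SI and FM.* Both rows follow from the three cases. The failures occur at $C_1$ and $C_6$, respectively.

*SF.* Without (d) and (e), each non-empty cell is a product of subsets of $M$ and has a finite point. So it has a finite least point. With (e), even FM fails. With (d), the point $(\omega,1,\dots,1)$ is minimal in the cell of a 2-cycle whose other sorts are singletons.

*SM and gaps.* For fixed $D$, every axiom except (b) and (c) defines an upward closed set of sizes, and (b) defines a downward closed one. So without (c) there are no gaps, and if (b) is also omitted then cells are upward closed. With (b), even SI fails. With (c), the cell of $C_2$ has a gap at $(3,2,\dots,2)$.

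*CV.* Without (a), either all cells are non-empty, or $S(D)\neq\emptyset$ exactly when $D$ satisfies $\forall x,y\,(s(x)=x\to x=y)$. Products preserve this sentence, so CV holds. With (a), the conjunction
$$\bigwedge_{i=1}^3\big(s^2(x_i)=x_i\wedge s(x_i)\ne x_i\big)$$
implies that two of the $x_i$ are equal. A model containing $C_2$ shows that it implies none of the three equalities.

*CF and FW.* Apply Lemma 8 with $\lambda=3$. The description of $S(D)$ above is decidable from $R_g$. Cutting at $N$ preserves $n\geq|D|$ and (a)–(e). It also preserves the bounds $n_1\ge3\nu_g(m)$, because $m\le c_3(D)\le t_D$. This gives (A). For (B), take $m$ disjoint 3-cycles, with two elements in each other sort.

*SW.* The last row now follows from Proposition 5(7). ∎

*Proof of Theorem 7(2) for $\Sigma_s^k$.* Let $P$ be a combination as in the theorem, and let $g$ be its grade. Select axioms by the following rule.

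| Select | (a) | (b) | (c) | (d) | (e) |
|---|---|---|---|---|---|
| iff $P$ includes | ¬CV | ¬SI | ¬SM+¬SW | FM+¬SF | ¬FM |

By O1, (d) is selected only if $k\ge2$. The resulting theory agrees with $P$ on CV, SI and FM. It agrees on SF by G3, and on CF and FW by (3).

The theory has SM exactly when $P$ includes SI and at least one of SM and SW. By G1 and the exclusion of unicorns 1.0, this happens exactly when $P$ includes SM.

The theory has SW exactly when $P$ includes SF, CF and at least one of SM and SW. If $P$ includes SW, this condition holds by G5 and the exclusion of unicorns 2.0. Conversely, if $P$ includes SF, CF and SM, then it includes FW by G3 and G6, and hence SW by the exclusion of unicorns 3.0. So the theory realizes $P$. ∎

### 6.3 Empty Signatures

Fix $g$. Consider the $\Sigma_k$-theories with the axiom $n_1\in R_g\cup\{\omega\}$ and one choice from each half of Table 2. Every choice other than "none" requires $k\ge2$. We allow $n_k=1$ together with (d) or (e′) only when $k\ge3$.

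| First choice | Effect | Second choice | Effect |
|---|---|---|---|
| none | SF | none | SI+CV |
| (d) $n_2=1\to n_1=\omega$ | FM+¬SF | $n_k=1$ | ¬SI+CV |
| (e′) $n_2\ne1\to n_1=\omega$ | ¬FM | $n_2\le2$ | ¬SI+¬CV |

*Table 2: The family over empty signatures. The two choices are made independently.*

**Proposition 10.** *Such a theory satisfies (3), has neither SM nor SW, and has the properties shown in Table 2.*

*Proof.* Let $X$ be its set of sizes. Let $y\in M^{k-1}$ be $(2,1,\dots,1)$ if (d) is chosen, and $(1,\dots,1)$ otherwise. Then $(r,y)\in X$ exactly when $r\in R_g\cup\{\omega\}$. So $X$ has a gap at $(5,y)$, which rules out SM and SW. Also, the structures of size $(m,1,\dots,1)$ give condition (B) of Lemma 8, with $\lambda=1$. Condition (A) holds because we cut at a member of $R_g$ that is at least $4$ and at least $t_D$. This proves (3).

Depending on the second choice, the greatest point of $X$ is $\boldsymbol\omega$, $(\omega,\dots,\omega,1)$ or $(\omega,2,\omega,\dots,\omega)$. This decides SI and, by Lemma 6, CV.

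If the first choice is "none", every non-empty cell is a product of sets with finite least elements, so SF holds. Under (d), a non-empty cell $\{n\in X:n\ge d\}$ contains the finite point
$$(\nu_g(d_1),\max(d_2,2),d_3,\dots,d_k),$$
while $(\omega,1,\dots,1)$ is minimal in $X$. Under (e′), the cell given by $d=(1,2,1,\dots,1)$ is non-empty and has no finite point. ∎

The remaining examples are in Table 3. They are theories from [14, 15], or small variants of them.

| No. | Axioms | $k$ | Properties, in addition to CF |
|---|---|---|---|
| 1 | none | any | SM, CV, SW |
| 2 | $n_2=1\to n_1=\omega$ | $\ge2$ | SM, CV, FM, ¬SF |
| 3 | $n_1=\omega$ | any | SM, CV, ¬FM |
| 4 | $n_1=1$ | any | ¬SI, CV, SW |
| 5 | $n_1=2$ | any | ¬SI, ¬CV, SW |
| 6 | $n_1=\omega$ and $n_2=1$ | 2 | ¬SI, CV, ¬FM |
| 7 | $n_1\in\{1,\omega\}$ | 1 | SI, ¬SM, CV, ¬FM |
| 8 | $n_1\in\{1,3\}$ | 1 | ¬SI, ¬CV, SF, ¬SW |

*Table 3: Eight elementary theories. Their unlisted properties are determined by G1–G6.*

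All eight have CF by Lemma 8, with $g=0$ and $\lambda=1$. In each of them, SI and CV are read off from the greatest point of $X$. The rest follows from Proposition 5:

- In 1–3, the set $X$ is upward closed.
- In 1, 4 and 5, the non-empty cells are products of intervals with finite least elements.
- In 2, the set $X$ contains $(N,\dots,N)$ for all $N\ge2$, and $(\omega,1,\dots,1)$ is minimal in it.
- In 3 and 6 there are no finite points, and in 7 the set $\{\omega\}$ is a cell.
- In 7 and 8 there is a gap at $2$, and in 8 all points are finite.

*Proof of Theorem 7(2) for $\Sigma_k$.* Let $P$ be a combination as in the theorem.

*Case 1: $P$ includes SM.* Then it includes SI, CV and CF, by G1, E1 and E2. It includes FW iff it includes FM, by G4 and E3. It includes SW iff it includes SF, by G5 and E4. So theory 1, 2 or 3 realizes $P$, according as $P$ includes SF, FM+¬SF or ¬FM. In the second of these cases, $k\ge2$ by O1.

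*Case 2: $P$ includes SW and ¬SM.* Then it includes FW, SF and FM, by G2, G5 and G3. Since it is not a unicorn, it also includes ¬SI and CF. So theory 4 or 5 realizes it.

*Case 3: $P$ includes ¬SM and ¬SW.* By G3, E1 and (3), $P$ is determined by its grade and one effect from each half of Table 2. Proposition 10 realizes it whenever these two choices are allowed. That is always so for $k\ge3$, and only three situations remain.

- If $k=2$ and $P$ includes ¬SI+CV+¬SF, then E5 forces ¬FM and E6 forces CF. Use theory 6.
- If $k=1$ and $P$ includes SI+¬SF, then O1 forces ¬FM and E7 forces CF. Use theory 7.
- If $k=1$ and $P$ includes ¬SI, then E8–E10 force CF, FW and ¬CV, and G4 and O1 force FM and SF. Use theory 8.

This completes the proof of Theorem 7. ∎

## 7 Conclusion

**Q:** Do your numbers match the original ones?

**A:** Yes. The constructions realize 9 combinations over $\Sigma_1$ and 29 over $\Sigma_3$, of which 25 already occur over $\Sigma_2$. They realize 32 over $\Sigma_s^1$ and 50 over $\Sigma_s^2$. So the four kinds of signatures give $9+29+32+50=120$ cases, as in [12].

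**Q:** Could one more optional axiom produce a unicorn?

**A:** Not within counting theories. Proposition 5(7) rules out unicorns 2.0 and 3.0 there, and unicorns 1.0 do not exist over any countable signature [9]. Unicorns 2.0 do exist outside the class [8], but they have undecidable satisfiability problems, which Lemma 4 forbids. For every possible combination that Theorem 7 covers, counting elements and cycles is enough.
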